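# Beyond the Top Negative: Exact Ranking Duals of Almost Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** TopPush compares $m$ positive instances with the highest of $n$ negative instances under the truncated quadratic loss. Its dual has $m+n$ variables, whereas the usual dual for comparing all pairs has $mn$. We ask how many dual variables an exact formulation needs as more negatives are taken into account. For every $\varepsilon>0$ and every $k\le n$, the loss against the top $k$ negatives is the value of a convex quadratic program with $O_\varepsilon((m+n)^{1+\varepsilon})$ dual variables. This includes the all-pairs loss used for AUC. The exponent cannot be one, since $m\log_2(k+1)$ dual variables are necessary. The solutions of our programs have breakpoints where the loss has none, and we prove that without such breakpoints the all-pairs loss needs all $mn$ dual variables.

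## 1 Introduction

Most convex methods for bipartite ranking charge a loss to positive-negative pairs. Written as a quadratic program, such a method has one constraint per pair, and hence one dual variable per pair [9]. Li, Jin and Zhou [14] showed that the loss of InfinitePush [2], which involves only the highest negative, has a dual with $m+n$ variables. Their TopPush algorithm is built on this dual. Their argument uses the fact that a single threshold summarizes all the negatives, so the saving appears to be special to the very top of the list. We ask whether it is.

Two lines of work bear on this question. The first avoids enumerating pairs during training. Pairwise hinge and truncated quadratic losses can be evaluated by sorting, which supports cutting-plane and Newton methods [10, 5, 13]. One can also change the loss, by dropping the truncation [7] or by averaging the top negative scores before applying it [1]. Neither approach gives a small program for the original loss, and fast evaluation does not imply that one exists [17]. The second line constructs extended formulations of polytopes, notably from sorting networks and reflections [8, 11]. These represent piecewise linear functions, where convexity of the objective is automatic. For the all-pairs truncated quadratic loss, we know of no published exact formulation of subquadratic size.

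We give one of almost linear size. It covers the top $k$ negatives for every $k$, and also rank-dependent weights. The construction first compresses the pairs into a program with a nonconvex objective. It then restores convexity, without changing the optimal value, by a theorem on folding polyhedra into Euclidean space. Two lower bounds show that the size is optimal up to the $\varepsilon$ in the exponent, and that extra breakpoints, such as those created by folding, are unavoidable. The constants are very large, and we do not claim a faster training algorithm.

Section 2 defines the problem. Section 3 states the results and outlines the construction, Section 4 contains the proofs, and Section 5 concludes.

## 2 Bipartite Ranking: Pairs vs Dual Variables

Given a ranking function $f$, put $s_i=f(\mathbf x_i^+)$ and $t_j=1+f(\mathbf x_j^-)$. The truncated quadratic loss over all pairs is
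$$L(s,t)=\sum_{i=1}^m\sum_{j=1}^n[t_j-s_i]_+^2 .$$
Let $t_{[j]}$ be the $j$-th largest entry of $t$. For weights $\omega_1\ge\dots\ge\omega_n\ge0$, in the spirit of [18], define
$$L_\omega(s,t)=\sum_{j=1}^n\omega_j\sum_{i=1}^m[t_{[j]}-s_i]_+^2 .$$
This function is convex, being the maximum over all assignments of weights to negatives. Write $L_k$ for the case of $k$ ones followed by zeros. Up to normalization, $L_1$ is the TopPush loss, $L_n=L$ is the AUC surrogate, and the intermediate cases are surrogates for partial AUC [16].

A *program* with input $\xi$ consists of auxiliary variables $z$, linear equations and inequalities in $(\xi,z)$, and a quadratic objective $Q(\xi,z)$. Its *size* is the number of inequalities. It is *sound* for a function $\phi$ if $Q(\xi,z)\ge\phi(\xi)$ at every feasible point. It is a *formulation* of $\phi$ if, in addition, $Q$ is jointly convex and every input has a feasible point with $Q=\phi$. Let $\operatorname{dv}(\phi)$ be the least size of a formulation.

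To train a linear or kernel ranker, one substitutes its scores into the formulation and adds the regularizer. After the equations are eliminated, the Lagrangian dual has one variable per inequality. Thus $\operatorname{dv}$ counts dual variables. For example,
$$L_1(s,t)=\min\Big\{\sum_i z_i^2:\ t_j\le o,\ \ z_i\ge o-s_i\Big\}$$
has size $m+n$, and its multipliers are, up to scaling, those of TopPush. The *pairwise formulation* of $L$ minimizes $\sum D_{ij}^2$ subject to $D_{ij}\ge t_j-s_i$, and has size $mn$.

**Proposition 1.** *For $1\le k\le n$, we have $\operatorname{dv}(L_k)\ge\max\{m\log_2(k+1),\ k\log_2(m+1)\}$.*

The proof, in Section 4.1, adapts the face-counting argument of Goemans [8]. When $m$ and $n$ are comparable, a dual of linear size is therefore possible only for bounded $k$. The question is where the truth lies between $n\log n$ and $n^2$.

## 3 Almost Linear Duals for Ranking Losses

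### 3.1 Dual Formulation

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If the weights $\omega_j$ are integers and exactly $k\ge1$ of them are nonzero, then*
$$\operatorname{dv}(L_\omega)\le C_\varepsilon\,(m+k)^{1+\varepsilon}\log_2(2\omega_1)+O(n\log n).$$
*In particular, $\operatorname{dv}(L_k)=O_\varepsilon((m+n)^{1+\varepsilon})$ uniformly in $k$.*

The program is exact on all real scores. It does not depend on the data, the feature dimension or the regularization parameter.

### 3.2 The Construction

#### 3.2.1 Sorting and Folding

Throughout, *sorted* means nondecreasing. Our first tool is known [8, 11].

**Lemma 1.** *There is a linear system in $u,\hat u\in\mathbb R^n$ and auxiliary variables, with $O(n\log n)$ inequalities, that has two properties. In every solution, $\hat u$ is sorted and $u$ is a convex combination of permutations of $\hat u$. For every $u$, there is a solution in which $\hat u$ is the sorted rearrangement of $u$.*

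Every convex permutation-invariant function satisfies $\phi(u)\le\phi(\hat u)$ on this system. To formulate such a function, it thus suffices to treat sorted inputs.

Our second tool moves convexity from one group of variables to another.

**Lemma 2.** *Let $\Gamma\subseteq\mathbb R^\nu$ be a full-dimensional polyhedral cone. Let $F:\Gamma\to\mathbb R^{\nu'}$ be continuous and linear on each of finitely many polyhedral cones covering $\Gamma$, with each linear piece of operator norm less than one. Then there is a polyhedral cone $\mathcal K\subseteq\mathbb R^\nu\times\mathbb R^{\nu'}\times\mathbb R^\nu$ such that*
$$\|v\|^2+\|g\|^2-\|\xi\|^2\ge0\qquad\text{for all }(\xi,v,g)\in\mathcal K. \tag{1}$$
*Moreover, every $\xi\in\Gamma$ has a point $(\xi,F(\xi),g)\in\mathcal K$ at which equality holds.*

Suppose that $v=F(\xi)$ at an optimal point of a program. Imposing the cone constraint and adding the left side of (1) to the objective leaves the optimal value unchanged. It spends curvature in $\xi$ and gains curvature in $v$.

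Convexifying with terms that vanish at the solutions of interest is a familiar idea in integer programming [4]. Related quadratic inequalities are used to certify Lipschitz constants of neural networks [6].

#### 3.2.2 Recursion with Borrowed Curvature

Fix $\eta=2^{-14}$ and consider first the strongly convex function
$$\Phi(s,t)=\sum_{i,j}\big([t_j-s_i]_+^2+\eta s_i^2+\eta t_j^2\big).$$
For quadratic functions, write $P\succeq P'$ if $P-P'$ is convex. For quadratic forms, this is the same as $P\ge P'$ everywhere.

Call $D$ a *proxy* for a number $\mu$ if $\mu\le D\le[\mu]_+$. A proxy has the same positive part as $\mu$. An average of proxies for $\mu$ is a proxy for $\mu$, and so is a proxy for a proxy.

Call a sound program for $\Phi$ *exposed* if there are linear functions $D_{ij}$ of its input and variables such that:

- $Q\succeq\frac12\sum_{i,j}D_{ij}^2$;
- whenever $s$ and $t$ are sorted, there is a feasible point, the *intended point*, at which $Q=\Phi(s,t)$ and each $D_{ij}$ is a proxy for $t_j-s_i$.

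The $D_{ij}$ need no constraints of their own, so they do not add to the size.

**Proposition 2.** *Let $K\ge2^{49}$ be a power of two. If $m=n$ is a power of $K$, then $\Phi$ has an exposed program of size $O_K(n^{1+2/\log_2K})$.*

The proof, in Section 4.3, cuts the sorted pairs into $K\times K$ blocks. It groups the blocks into fewer than $4K$ classes, so that at most one block in each class needs a recursive call. Which block this is depends on the input, but one call can serve the whole class. Lemma 2 repairs the nonconvexity caused by this sharing.

Section 4.4 then removes the terms in $\eta$. It cuts the pairs into dyadic rectangles, and each rectangle pays for its added terms with the curvature $\frac12\sum D_{ij}^2$ of its neighbors.

### 3.3 Comparison of Sizes

| Loss | Previous formulation | This paper | Lower bound |
|---|---|---|---|
| $L_1$ (TopPush) | $2n$ [14] | no improvement | $n$ |
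| $L_k$ with $k=\Theta(n)$ (partial AUC) | $O(n^2)$, pairwise | $n^{1+o(1)}$ | $\Omega(n\log n)$ |
| $L$ (AUC) | $n^2$, pairwise | $n^{1+o(1)}$ | $n\log_2(n+1)$ |

*Table 1: Numbers of dual variables for the truncated quadratic loss when $m=n$.*

### 3.4 Extra Breakpoints Are Necessary

The hyperplanes $t_j=s_i$ cut the score space into open *cells*, on each of which $L$ is a quadratic polynomial. The optimal solution of the pairwise formulation is affine on each cell. No smaller formulation has this property.

**Theorem 2.** *If a formulation of $L$ has an optimal solution that is an affine function of $(s,t)$ on each cell, then its size is at least $mn$.*

In any smaller formulation, the solution must therefore change regime at scores where no pair crosses the margin. The proof is in Section 4.5.

## 4 Proofs and Technical Details

Call a pair $(i,j)$ *active* if $t_j>s_i$.

### 4.1 Proof of Proposition 1

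Take a formulation of size $r$ and a subset $A$ of its inequalities. Suppose that exactly these inequalities are tight at an optimal point $(\xi,z)$. By convexity, $z$ minimizes $Q(\xi,\cdot)$ subject only to the equations and to equality in $A$.

The pairs $(\xi,z)$ satisfying these equalities and the corresponding stationarity condition form an affine space. On this space $Q$ depends only on $\xi$, so it agrees with a quadratic polynomial in $\xi$. Hence $L_k$ agrees at every point with one of $2^r$ polynomials. Any polynomial that equals $L_k$ on an open set must be among them.

Put $t_{k+1},\dots,t_n$ below all other scores. Fix the order of the positives, and place each of $t_1,\dots,t_k$ in one of the $m+1$ gaps. This gives $(m+1)^k$ open sets with different sets of active pairs, and hence different polynomials. Exchanging the roles of the two groups gives $(k+1)^m$. ∎

### 4.2 Proofs of the Lemmas

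**Proof of Lemma 1.** Take a sorting network with $O(n\log n)$ comparators [3]. For a comparator with inputs $a,b$ and outputs $a',b'$, impose
$$a'+b'=a+b,\qquad a'\le a,\qquad a'\le b.$$
The true outputs satisfy these constraints. In any solution, $(a,b)$ is a convex combination of $(a',b')$ and $(b',a')$. Finally, require the output of the network to be sorted. ∎

Lemma 2 uses the following theorem, due to Zalgaller [19] in low dimensions and to Krat [12] in general. See also [15, Section 1 and Theorem 2.6].

> Let a finite $\nu$-dimensional simplicial complex carry a Euclidean metric on each simplex, with the metrics agreeing on common faces. Then there is a continuous map from the complex to $\mathbb R^\nu$ that is affine and isometric on each simplex of some finite subdivision.

We apply it to the metric left over by a contraction, as is done in [15, proof of Corollary 1.1].

**Proof of Lemma 2.** Triangulate $\Gamma\cap[-1,1]^\nu$ so that $F$ is linear on each simplex. Give each simplex the metric $\|d\xi\|^2-\|dF\|^2$. It is positive definite, and these metrics agree on common faces because $F$ is continuous.

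Let $G$ be the map given by the theorem, translated so that $G(0)=0$. Near the origin, $G$ is positively homogeneous. Extend it from there to all of $\Gamma$ by homogeneity.

Now $Y=(F,G)$ is continuous, and it is a linear isometry on each of finitely many polyhedral cones covering $\Gamma$. Therefore $\|Y(\xi)\|=\|\xi\|$. Cutting the segment from $\xi$ to $\xi'$ into pieces also gives $\|Y(\xi)-Y(\xi')\|\le\|\xi-\xi'\|$. Together these imply
$$\langle Y(\xi),Y(\xi')\rangle\ge\langle\xi,\xi'\rangle .$$

Let $\mathcal K$ consist of all finite sums of points $(\xi,Y(\xi))$. This cone is finitely generated, hence polyhedral. The last inequality gives $\|\sum_aY(\xi_a)\|^2\ge\|\sum_a\xi_a\|^2$, which is (1). Equality holds at $(\xi,Y(\xi))$. ∎

### 4.3 Proof of Proposition 2

Let $\rho(n)$ be the least size of an exposed program for $\Phi$ on $\mathbb R^n\times\mathbb R^n$. For $n=1$, use $D\ge t-s$ and $Q=D^2+\eta s^2+\eta t^2$, so $\rho(1)\le1$. We show that
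$$\rho(Kb)\le4K\rho(b)+O_K(b\log 2b). \tag{2}$$
This gives $\rho(K^\ell)=O_K((4K)^\ell)$, which is the claim.

Split $s$ and $t$ into $K$ consecutive blocks of length $b$. Denote the entries by $s_{a,i}$ and $t_{c,j}$, and the block means by $\sigma_a$ and $\tau_c$. The block pairs $(1,1)$ and $(K,K)$ receive exposed programs of size $\rho(b)$, with objectives $Q_{11}$ and $Q_{KK}$. Below, $B=(a,c)$ ranges over all other block pairs.

**Step 1: a sound program.** Each $B$ has its own variables $l$, $d$ and $x_i,y_i,p_i,q_i$ for $1\le i\le b$. We omit the superscript $B$ when it is clear. The constraints are
$$0\le x_i,y_i\le d,\qquad p_i,q_i\ge0,\qquad s_{a,i}\ge l+x_i-p_i,\qquad t_{c,i}\le l+y_i+q_i .$$
Put $D_{ij}=y_j-x_i+p_i+q_j$, so that $D_{ij}\ge t_{c,j}-s_{a,i}$. We have $[D_{ij}]_+\le[y_j-x_i]_++p_i+q_j$ and $[y_j-x_i]_+\le\min(y_j,d-x_i)$. Hence
$$[D_{ij}]_+^2\le[y_j-x_i]_+^2+E_{ij},\qquad E_{ij}=(p_i+q_j)^2+2p_iy_j+2q_j(d-x_i). \tag{3}$$

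Group the pairs $B$ into classes by the value of $a+c$ and the parity of $a$. There are at most $4K-6$ classes. For a class $\mathcal C$, let $X_{\mathcal C}$, $Y_{\mathcal C}$ and $d_{\mathcal C}$ be the sums of $x^B$, $y^B$ and $d^B$ over $B\in\mathcal C$.

Given numbers with $|\mu_B|\le d^B$, put $\mu^\pm=\sum_B[\pm\mu_B]_+$. Then
$$\sum_B[\mu_B]_+^2\le(\mu^+)^2\le[\mu^+-\mu^-]_+^2+2\mu^+\mu^-\le\Big[\sum_B\mu_B\Big]_+^2+d_{\mathcal C}^2-\sum_B(d^B)^2 .$$
Apply this to $\mu_B=y_j^B-x_i^B$ and sum over $i,j$. Nonnegativity gives $\|X_{\mathcal C}\|^2\ge\sum_B\|x^B\|^2$, and likewise for $Y_{\mathcal C}$. Therefore
$$\sum_{B\in\mathcal C}L(x^B,y^B)\le\Phi(X_{\mathcal C},Y_{\mathcal C})+b^2d_{\mathcal C}^2-\sum_{B\in\mathcal C}\Big(b^2(d^B)^2+\eta b\|x^B\|^2+\eta b\|y^B\|^2\Big). \tag{4}$$
Equality holds if at most one $d^B$ in the class is nonzero.

By Lemma 1, $\Phi(X_{\mathcal C},Y_{\mathcal C})$ has a formulation of size $\rho(b)+O(b\log2b)$. Include it, and call its objective $Q_{\mathcal C}$. Define
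$$P_B=\sum_{i,j}E_{ij}-b^2d^2-\eta b\big(\|x\|^2+\|y\|^2\big),$$
$$Q_0=\sum_{\mathcal C}\big(Q_{\mathcal C}+b^2d_{\mathcal C}^2\big)+\sum_BP_B+Q_{11}+Q_{KK}+\eta Kb\,\|(s,t)\|^2-\eta b\sum_{a\in\{1,K\}}\sum_i\big(s_{a,i}^2+t_{a,i}^2\big).$$
By (3) and (4), $Q_0\ge\Phi(s,t)$ at every feasible point.

**Step 2: the intended point.** Let $s$ and $t$ be sorted. Put $\sigma_0=\tau_0=-\infty$ and $\sigma_{K+1}=\tau_{K+1}=+\infty$. Block $a$ of $s$ lies in $I_a=[\sigma_{a-1},\sigma_{a+1}]$, and block $c$ of $t$ lies in $J_c=[\tau_{c-1},\tau_{c+1}]$. For $B=(a,c)$, set
$$\begin{gathered}
h=\min(\sigma_{a+1},\tau_{c+1}),\qquad l=\min\big(h,\max(\sigma_{a-1},\tau_{c-1})\big),\qquad d=h-l,\\
x_i=\min([s_{a,i}-l]_+,d),\qquad y_i=\min([t_{c,i}-l]_+,d),\\
p_i=[l-s_{a,i}]_+,\qquad q_i=[t_{c,i}-h]_+ .
\end{gathered} \tag{5}$$
These values are finite, because the two corner pairs are excluded, and they are feasible. If $d>0$, then $[l,h]=I_a\cap J_c$.

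We check that the right side of the inequality in (3) equals $[t_{c,j}-s_{a,i}]_+^2$. Drop the indices $i,j$.

- If $p>0$, then $\sigma_{a-1}\le s<l$, so $l\le\tau_{c-1}\le t$. Here $x=0$ and $qd=qy$. The right side is $(y+p+q)^2=(t-s)^2$, with $t>s$.
- If $q>0$, then $h<t\le\tau_{c+1}$, so $h=\sigma_{a+1}\ge s$. Here $y=d$ and $px=0$. The right side is $(d-x+p+q)^2=(t-s)^2$, with $t>s$.
- If $p=q=0$, then $s\ge l$ and $t\le h$, so $[y-x]_+=[t-s]_+$.

In particular, each $D_{ij}$ is a proxy for $t_{c,j}-s_{a,i}$.

Two distinct members of a class can be written as $(a,c)$ and $(a',c')$ with $a'\ge a+2$ and $c'\le c-2$. If the first has $d>0$, then
$$\tau_{c'+1}\le\tau_{c-1}<\sigma_{a+1}\le\sigma_{a'-1},$$
so the second has $d=0$. Thus (4) is an equality. Choose optimal points in the class programs and intended points in the two corner programs. Then $Q_0=\Phi(s,t)$.

**Step 3: restoring convexity.** Let $\delta=K^{-1/2}$. As quadratic forms,
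$$\tfrac12D_{ij}^2\preceq(p_i+q_j)^2+2x_i^2+2y_j^2,$$
$$2p_iy_j+2q_j(d-x_i)\succeq-\delta(p_i^2+q_j^2)-\delta^{-1}(y_j^2+2d^2+2x_i^2).$$
Let $v_i$ be the vector that lists, for every $B$, the five numbers
$$\sqrt\delta\,p_i,\quad\sqrt\delta\,q_i,\quad\sqrt{5/\delta}\;x_i,\quad\sqrt{5/\delta}\;y_i,\quad\sqrt{5/\delta}\;d .$$
Since $\eta,\delta\le1$, summation gives
$$\sum_BP_B+b\sum_i\|v_i\|^2\succeq\frac12\sum_B\sum_{i,j}(D_{ij}^B)^2. \tag{6}$$

Let $\xi_i=\big(\sigma,\tau,(s_{a,i})_a,(t_{c,i})_c\big)\in\mathbb R^{4K}$. By Cauchy–Schwarz, $\sum_i\|\xi_i\|^2\preceq2\|(s,t)\|^2$. The formulas (5) say that $v_i=F(\xi_i)$ at the intended point. Here $F$ is continuous, homogeneous and piecewise linear on the cone where $\sigma$ and $\tau$ are sorted, and it depends only on $K$.

To bound its linear pieces, fix a strict order of the $4K$ coordinates. Each of $p,q,x,y,d$ is then zero or a difference of two coordinates.

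- A coordinate enters the formulas of at most $2K$ pairs $B$. It therefore occurs in at most $4K$ of the differences $p,q$.
- A nonzero $x$, $y$ or $d$ is a difference of two coordinates whose values lie in $I_a\cap J_c$. A real number lies in at most three of the $I_a$ and three of the $J_c$. Each coordinate therefore occurs in at most $27$ of these differences.

Using $(\alpha-\beta)^2\le2\alpha^2+2\beta^2$, every piece has squared operator norm at most
$$8K\delta+270/\delta=278\sqrt K .$$
For $K\ge2^{49}$, this is less than $\kappa^2:=\eta K/4$.

Apply Lemma 2 to $F/\kappa$, impose $(\kappa\xi_i,v_i,g_i)\in\mathcal K$ for each $i$, and set
$$Q=Q_0+b\sum_i\big(\|v_i\|^2+\|g_i\|^2-\kappa^2\|\xi_i\|^2\big).$$
The program remains sound, and the intended point extends to one with $Q=\Phi$.

The last two terms of $Q_0$, together with $-b\kappa^2\sum_i\|\xi_i\|^2$, are $\succeq\eta b(K-1-K/2)\|(s,t)\|^2\succeq0$. The class terms are convex, and the corner programs are exposed. By (6), the new program is exposed.

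It uses at most $4K$ programs for blocks of length $b$, and $O_K(b\log2b)$ further inequalities. This proves (2). ∎

### 4.4 Proof of Theorem 1

**Step 1: reductions.** It suffices to show that $\operatorname{dv}(L)=O_\varepsilon(n^{1+\varepsilon})$ when $m=n=2^H-1$. For other lengths, add dummy scores as free variables. They contribute a nonnegative amount, and contribute zero when the dummy positives are high enough and the dummy negatives low enough.

For $L_\omega$, sort $t$ by Lemma 1 and expand the weights in binary. This writes $L_\omega$ as a positive combination of at most $\log_2(2\omega_1)$ all-pairs losses, each with at most $k$ negatives.

By Lemma 1, we need only a sound convex program for $L$ that attains $L$ on sorted inputs. Fix $K$ as in Proposition 2 with $2/\log_2K<\varepsilon$. Let $M$ be the least power of $K$ with $M\ge n$.

For any $a,c<H$, the function $\Phi$ on $\mathbb R^{2^a}\times\mathbb R^{2^c}$ has an exposed program of size $\rho(M)$. Indeed, repeat entries consecutively until both vectors have length $M$, divide the objective by $M^2/2^{a+c}$, and average the $D_{ij}$ over the copies of each pair.

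**Step 2: the program.** Divide the positive indices, starting from the lowest, into consecutive blocks $S_0,\dots,S_{H-1}$ with $|S_a|=2^a$. Divide the negative indices, starting from the highest, into blocks $T_0,\dots,T_{H-1}$ with $|T_c|=2^c$.

On each rectangle $R=S_a\times T_c$ with $\min(a,c)\le1$, use the pairwise formulation, with objective $Q_R=\sum_RD_{ij}^2$. These rectangles contain at most $6n$ pairs in total.

On every other rectangle $R$, introduce variables $\tilde s\in\mathbb R^{S_a}$, $\tilde t\in\mathbb R^{T_c}$ and a threshold $o$, with
$$\tilde s_i\le s_i-o,\qquad\tilde t_j\ge t_j-o. \tag{7}$$
As in TopPush, this single threshold enforces $\tilde t_j-\tilde s_i\ge t_j-s_i$ for all pairs in $R$. Include an exposed program for $\Phi(\tilde s,\tilde t)$, with objective $Q_R$. Now every pair has a linear function $D_{ij}$, and $\sum_RQ_R\succeq\frac12\sum_{i,j}D_{ij}^2$.

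Fix a rectangle of the second kind. Abbreviate $S'=S_{a-1}$, $S''=S_{a-2}$, $T'=T_{c-1}$ and $T''=T_{c-2}$. Write $D(U,V)$ for the mean of $D_{ij}$ over $U\times V$. For $i\in S_a$ and $j\in T_c$, define the linear functions
$$\begin{aligned}
\gamma&=D(S',T'),\\
u_i&=D(S',T'')-D(\{i\},T''),\\
v_j&=D(S'',\{j\})+D(S',T'')-D(S'',T'').
\end{aligned}$$
Attach $\hat u$ and $\hat v$ to $u$ and $v$ by Lemma 1. At the intended point, they will be the sorted rearrangements, and we will take
$$\tilde s_i=[\min(\hat u_i,\gamma)]_+,\qquad\tilde t_j=[\min(\hat v_j,\gamma)]_+ . \tag{8}$$

Let $\mathcal K$ be the cone of Lemma 2 for the map $(\alpha,\beta)\mapsto\frac12[\min(\alpha,\beta)]_+$. Impose $((2\hat u_i,2\gamma),\tilde s_i,g_i)\in\mathcal K$ and $((2\hat v_j,2\gamma),\tilde t_j,g'_j)\in\mathcal K$. Since $\|\hat u\|\ge\|u\|$ and $\|\hat v\|\ge\|v\|$, the quantities
$$\Pi=\|\tilde s\|^2+\|g\|^2-4\|u\|^2-4\cdot2^a\gamma^2,\qquad\Pi'=\|\tilde t\|^2+\|g'\|^2-4\|v\|^2-4\cdot2^c\gamma^2$$
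are nonnegative at every feasible point. Both vanish at the intended values, for suitable $g$ and $g'$.

The rectangle contributes the following to the objective:
$$Q_R-\eta\big(2^c\|\tilde s\|^2+2^a\|\tilde t\|^2\big)+\eta\big(2^c\Pi+2^a\Pi'\big). \tag{9}$$
This is at least $L(\tilde s,\tilde t)$, which by (7) is at least the loss on $R$. The program is therefore sound.

**Step 3: convexity.** The terms in $\|\tilde s\|^2$ and $\|\tilde t\|^2$ cancel, so (9) is
$$\succeq Q_R-4\eta\big(2^c\|u\|^2+2^a\|v\|^2+2^{a+c+1}\gamma^2\big).$$
Let $N_R$ be the sum of $D_{ij}^2$ over $(S_a\cup S'\cup S'')\times(T_c\cup T'\cup T'')$. By Cauchy–Schwarz, each of the three means $\mu\in\{D(S',T'),D(S',T''),D(S'',T'')\}$ satisfies $2^{a+c}\mu^2\preceq16N_R$. Likewise,
$$2^c\sum_{i\in S_a}D(\{i\},T'')^2\preceq4N_R,\qquad2^a\sum_{j\in T_c}D(S'',\{j\})^2\preceq4N_R .$$
The expression in parentheses is thus $\preceq(40+108+32)N_R=180N_R$. Each pair occurs in at most nine of the sums $N_R$. Hence the total objective is
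$$\succeq\big(\tfrac12-6480\,\eta\big)\sum_{i,j}D_{ij}^2\succeq0 .$$

**Step 4: exactness.** Let $s$ and $t$ be sorted. We assign the variables by induction on $a+c$, so that every $D_{ij}$ is a proxy for $t_j-s_i$. On the pairwise rectangles, take $D_{ij}=[t_j-s_i]_+$.

On any other rectangle $R$, the values $u,v,\gamma$ are already determined, and (8) gives sorted vectors $\tilde s,\tilde t$. We claim that $\tilde t_j-\tilde s_i$ is a proxy for $t_j-s_i$ throughout $R$. We use one consequence of sortedness: if a rectangle contains an active pair, then every rectangle with both indices smaller consists of active pairs.

*Case $\gamma\le0$.* Then $S'\times T'$ is not entirely active, so $R$ has no active pair. Here $\tilde s=0$ and $\tilde t=0$, and zero is a proxy for every nonpositive number.

*Case $\gamma>0$.* Then $S'\times T'$ contains an active pair, so $S''\times T''$ is entirely active. Thus
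$$\alpha:=\max_{S''}s_i<\beta:=\min_{T''}t_j ,$$
and $D(S'',T'')$ is the mean of $t$ on $T''$ minus the mean of $s$ on $S''$. Let $\theta$ be the mean of $t$ on $T''$ minus $D(S',T'')$. Then $u_i+\theta$ is the mean of $t_j-D_{ij}$ over $j\in T''$, and $v_j+\theta$ is the mean of $s_i+D_{ij}$ over $i\in S''$. The proxy property gives
$$\min(s_i,\beta)\le u_i+\theta\le s_i,\qquad t_j\le v_j+\theta\le\max(t_j,\alpha).$$
All four bounds are nondecreasing in the index. They therefore also hold for the sorted values $s_i'=\hat u_i+\theta$ and $t_j'=\hat v_j+\theta$. On $R$ we have $\alpha\le s_i$ and $t_j\le\beta$, so
$$t_j-s_i\le t_j'-s_i'\le\max(t_j,\alpha)-\min(s_i,\beta)\le[t_j-s_i]_+ .$$

By (8), $\tilde s_i+\theta$ and $\tilde t_j+\theta$ are obtained by clipping $s_i'$ and $t_j'$ to $[\theta,\theta+\gamma]$.

- If $(i,j)$ is inactive, then $t_j'\le s_i'$. Clipping preserves this order and does not increase the distance, so the difference remains a proxy.
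- If $(i,j)$ is active, then $\alpha\le s_i<t_j\le\beta$, so $s_i'=s_i$ and $t_j'=t_j$. Both $S'\times T'$ and $S'\times T''$ are entirely active. Hence $\theta$ is the mean of $s$ on $S'$, and $\theta+\gamma$ is the mean of $t$ on $T'$. It follows that $\theta\le s_i<t_j\le\theta+\gamma$, and clipping has no effect.

This proves the claim. It implies that (7) holds with $o=\max_j(t_j-\tilde t_j)$, and that $L(\tilde s,\tilde t)$ equals the loss on $R$. Take the intended point of the exposed program at $(\tilde s,\tilde t)$. Its $D_{ij}$ are proxies for $\tilde t_j-\tilde s_i$, hence for $t_j-s_i$, and (9) equals the loss on $R$. This completes the induction.

The total size is $O\big(H^2(\rho(M)+n\log n)\big)=O_\varepsilon(n^{1+\varepsilon})$. ∎

### 4.5 Proof of Theorem 2

Let $\xi=(s,t)$. Write $Q$ as $\|y\|^2$ plus an affine function, where the vector $y$ is linear in $(\xi,z)$. Averaging optimal points for $\xi$ and $\xi'$ gives
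$$\tfrac14\|y-y'\|^2\le\tfrac12L(\xi)+\tfrac12L(\xi')-L\big(\tfrac{\xi+\xi'}2\big).$$
So the optimal $y(\xi)$ is unique and continuous.

For each pair, let $e$ be the vector with $e^\top\xi=t_j-s_i$. On a cell, the optimal solution is affine. Comparing quadratic parts shows that the Jacobian $J$ of $y$ on that cell satisfies
$$J^\top J=\sum_{e\text{ active}}ee^\top. \tag{10}$$

By continuity, crossing a facet on the hyperplane $e^\perp$ toward the active side changes $J$ by $ue^\top$, for some vector $u$. We claim that $u$ depends only on $e$.

Any three of the vectors $e$ are linearly independent, since a bipartite graph has no triangle. So each face of codimension two lies on exactly two hyperplanes $e^\perp$ and $f^\perp$, and is surrounded by four cells. The changes of $J$ around this face sum to zero. As $e$ and $f$ are independent, the two facets on $e^\perp$ have the same $u$. All facets on $e^\perp$ are connected through such faces, which proves the claim. Consequently,
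$$y(\xi)=(\text{an affine function of }\xi)+\sum_eu_e\,[e^\top\xi]_+ .$$

By (10), each $u_e$ is nonzero. Take the alternating sum of (10) over the four cells around a generic point of $e^\perp\cap f^\perp$. It gives
$$\langle u_e,u_f\rangle\,(ef^\top+fe^\top)=0 .$$
The $u_e$ are therefore orthogonal, and each $[e^\top\xi]_+$ is an affine function of $(\xi,y(\xi))$.

Let $\zeta\in\mathbb R^r$ be the slacks of the $r$ inequalities. Consider the points $(\xi,z)$ that satisfy the equations and at which $Q$ is stationary along all directions in $z$ preserving the equations and the slacks. They form an affine space that contains every optimal point. On this space $(\xi,\zeta)$ determines $y$, so $y$ is an affine function of $(\xi,\zeta)$.

Thus the $mn$ functions $[e^\top\xi]_+$ lie in the span of the affine functions and the $r$ optimal slacks. They are linearly independent modulo affine functions, since their kinks lie on distinct hyperplanes. Hence $r\ge mn$. ∎

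## 5 Conclusion and Future Work

For balanced classes, a dual of linear size is special to a bounded number of top negatives. A dual of almost linear size exists all the way from TopPush to AUC, with the truncated quadratic loss represented exactly.

Three questions remain. The first is to close the gap between $n\log n$ and $n^{1+o(1)}$. The second is to remove the dependence on the bit length of the weights. The third is to replace the general folding theorem by small explicit cones, which would be needed before these programs could be used in practice.
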